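\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of two finite time stability criteria\\
for tempered fractional systems with time delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zitane and Torres gave a delay dependent and a delay independent criterion for the finite time stability of a class of tempered fractional systems of order $\alpha\in(0,1)$, with a Lipschitz nonlinearity that vanishes at the origin. Their two proofs are separate and rest on H\"older's inequality, Jensen's inequality and two Gr\"onwall inequalities. We derive both criteria, with the same constants, from one first crossing argument. The first criterion then follows from Young's inequality for two numbers, and the second from integrating a series term by term. Both estimates gain an exponentially decaying factor. As in the original proofs, the matrix bounds must be compatible with the vector norm. An example shows that this requirement cannot be dropped.
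\end{abstract}

\section{Introduction}

Tempered fractional operators describe memory that follows a power law over short times and fades exponentially over long ones \cite{SMC}. For a system governed by such an operator, one often wants to know whether all trajectories that start in a given ball stay in a second given ball up to a fixed time. This property is called finite time stability.

For Caputo systems with delay, the question is usually treated with integral inequalities. Lazarevi\'c and Spasi\'c \cite{LS} used a singular Gr\"onwall inequality to obtain a criterion involving the Mittag-Leffler function. Further criteria are due to Phat and Thanh \cite{PT} and to Du and Lu \cite{DL}. Other approaches use fractional Halanay inequalities \cite{NNT}, or a contraction in a metric with a Mittag-Leffler weight \cite{BM}, as in the existence theory of \cite{CT}.

The tempered case was studied by Zitane and Torres \cite{ZT}, who proved two theorems. For the delay dependent one, they remove the singular kernel with H\"older's inequality and an exponential weight, a device that goes back to Medve\v{d} \cite{Medved}. They then raise the result to a power with Jensen's inequality and solve the new integral inequality with Gr\"onwall's lemma. For the delay independent one, they derive an integral inequality for the running supremum of the solution and invoke a tempered Gr\"onwall inequality. The same two arguments appear in \cite{ZT2} for proportional derivatives.

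Here we prove both theorems of \cite{ZT} without any of these four inequalities. We start from the function that appears in the criterion and check that a trajectory cannot reach it for a first time. The solution enters only in one short lemma, which serves both theorems. The rest is a calculation with an explicit function.

First crossing arguments are classical for Volterra inequalities \cite{Walter} and are used for fractional delay inequalities in \cite{TT}. The Mittag-Leffler function, extended by $1$ to the initial interval, is the weight used in \cite{BM}. We claim neither idea as new. Our contribution is the observation that the delay dependent bound of \cite{ZT} can itself serve as the comparison function, and that a pointwise inequality suffices to verify this.

One point in the statements needs care. The text of \cite{ZT} mentions the maximum norm but measures matrices by their largest singular values. Its proofs use $\|Ax\|\le\lambda_{\max}(A)\|x\|$, which is valid for the Euclidean norm, the norm adopted in \cite{ZT2}. We allow any norm together with compatible matrix bounds. If the maximum norm is literally paired with singular values, both criteria are false (Example~\ref{ex:norm}).

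Section~\ref{sec:2} fixes the notation. Section~\ref{sec:3} contains the first crossing lemma and the two criteria (Theorems~\ref{th:a} and~\ref{th:b}). Two examples follow in Section~\ref{sec:4}, and Section~\ref{sec:5} concludes.

\section{Preliminaries}
\label{sec:2}

Throughout, $\alpha\in(0,1)$, $\rho\ge0$ and $J=[0,T]$ with $T>0$. This includes the range $\rho\in(0,1]$ of \cite{ZT}.

\begin{definition}
The fractional integral of $v\in L^1(J)$ is
\[
I^{\alpha}v(t)=\int_0^t k(t-s)v(s)\,\mathrm{d}s,
\qquad k(r)=\frac{r^{\alpha-1}}{\Gamma(\alpha)}.
\]
The Caputo tempered derivative of an absolutely continuous function $v$ is
\[
{}^T\!D_0^{\alpha,\rho}v(t)
=\frac{1}{\Gamma(1-\alpha)}\int_0^t e^{-\rho(t-s)}(t-s)^{-\alpha}
\bigl(\rho v(s)+v'(s)\bigr)\,\mathrm{d}s
=e^{-\rho t}I^{1-\alpha}\bigl[(e^{\rho s}v)'\bigr](t).
\]
\end{definition}

Euler's beta integral gives
\begin{equation}
\label{beta}
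I^{\alpha}\left[\frac{s^{\beta}}{\Gamma(\beta+1)}\right](t)
=\frac{t^{\alpha+\beta}}{\Gamma(\alpha+\beta+1)},\qquad \beta>-1.
\end{equation}
The case $\beta=-\alpha$ and Fubini's theorem show that $I^{\alpha}I^{1-\alpha}v(t)=\int_0^t v(s)\,\mathrm{d}s$. We write $E_\alpha(x)=\sum_{j\ge0}x^j/\Gamma(j\alpha+1)$ for the Mittag-Leffler function. We shall also use Young's inequality for numbers:
\begin{equation}
\label{young}
uv\le\frac{u^g}{g}+\frac{v^q}{q}
\qquad\text{for } u,v\ge0 \text{ and } g,q>1 \text{ with } \frac1g+\frac1q=1.
\end{equation}

\section{Main Results}
\label{sec:3}

The system considered in \cite{ZT} is
\begin{equation}
\label{system}
\begin{cases}
{}^T\!D_0^{\alpha,\rho}y(t)=e^{-\rho t}F_y(t), & t\in J,\\
y(t)=\omega(t), & t\in[-\tau,0],
\end{cases}
\qquad
F_y(t)=Ay(t)+By(t-\tau)+f(t,y(t),y(t-\tau)).
\end{equation}
Here $\tau>0$, $A$ and $B$ are $n\times n$ matrices, and $\omega$ and $f$ are continuous. Fix a norm $\|\cdot\|$ on $\mathbb{R}^n$ and put $\|\omega\|_C=\max_{[-\tau,0]}\|\omega\|$. We make two assumptions throughout this section.

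\begin{itemize}
\item[(H1)] There are $\lambda_A,\lambda_B\ge0$ such that $\|Ax\|\le\lambda_A\|x\|$ and $\|Bx\|\le\lambda_B\|x\|$ for all $x$.
\item[(H2)] We have $f(t,0,0)=0$, and there is $L_f\ge0$ such that, for all arguments,
\[
\|f(t,u,v)-f(t,\tilde u,\tilde v)\|\le L_f\bigl(\|u-\tilde u\|+\|v-\tilde v\|\bigr).
\]
\end{itemize}

For the Euclidean norm, (H1) holds with the largest singular values, which gives the constants of \cite{ZT}. For the maximum norm, it holds with the largest absolute row sums. The assumptions imply
\begin{equation}
\label{growth}
\|F_y(t)\|\le a\|y(t)\|+b\|y(t-\tau)\|,
\qquad\text{where } a=\lambda_A+L_f,\quad b=\lambda_B+L_f.
\end{equation}

Multiplying the equation in \eqref{system} by $e^{\rho t}$ and applying $I^\alpha$, we get
\begin{equation}
\label{mild}
e^{\rho t}y(t)=\omega(0)+I^{\alpha}F_y(t),\qquad t\in J.
\end{equation}
By a \emph{solution} we mean any continuous $y:[-\tau,T]\to\mathbb{R}^n$ that equals $\omega$ on $[-\tau,0]$ and satisfies \eqref{mild}. These are the mild solutions of \cite{ZT}. As just shown, they include every solution of the differential equation that is absolutely continuous on $J$.

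\begin{remark}
There is exactly one solution, although the proofs below do not use this. Indeed, give the continuous extensions of $\omega$ the complete metric $\max_J e^{-\mu t}\|y(t)-\tilde y(t)\|$, with $\mu>0$. Since $I^\alpha[e^{\mu s}](t)\le\mu^{-\alpha}e^{\mu t}$, the map $y\mapsto e^{-\rho t}(\omega(0)+I^\alpha F_y)$ has Lipschitz constant at most $(a+b)\mu^{-\alpha}$. It is therefore a contraction for large $\mu$.
\end{remark}

\begin{definition}[See \cite{LS,ZT}]
Let $0<\xi\le\varepsilon$. System \eqref{system} is \emph{finite time stable} with respect to $\{\xi,\varepsilon,J\}$ if every solution with $\|\omega\|_C<\xi$ satisfies $\|y(t)\|<\varepsilon$ on $J$.
\end{definition}

\begin{definition}
A continuous function $w:J\to(0,\infty)$, extended by $w=1$ on $[-\tau,0)$, is a \emph{barrier} if
\begin{equation}
\label{barrier}
Sw(t):=1+\int_0^t k(t-s)\bigl[a\,w(s)+b\,w(s-\tau)\bigr]\,\mathrm{d}s\le w(t),
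\qquad t\in J.
\end{equation}
The extension is allowed to jump at $0$.
\end{definition}

\begin{lemma}
\label{lem}
If $w$ is a barrier and $\|\omega\|_C<\xi$, then every solution satisfies $\|y(t)\|<\xi e^{-\rho t}w(t)$ on $J$.
\end{lemma}

\begin{proof}
Otherwise, by continuity, there is a least $t\in J$ with $e^{\rho t}\|y(t)\|\ge\xi w(t)$. Then $\|y(s)\|\le\xi w(s)$ for $-\tau\le s<t$. Since $\|\omega(0)\|<\xi$, relations \eqref{growth}--\eqref{barrier} give
\[
e^{\rho t}\|y(t)\|<\xi\,Sw(t)\le\xi w(t),
\]
a contradiction.
\end{proof}

It remains to exhibit one barrier for each criterion.

\subsection{Time delay dependent criterion}

The following result contains Theorem~1 of \cite{ZT}. In the notation of that paper, $\kappa=V/\Gamma(\alpha)$.

\begin{theorem}
\label{th:a}
Assume (H1) and (H2). Let $g=1+\alpha$, $q=1+1/\alpha$, $c=3^{1/\alpha}$,
\[
\kappa=\frac{1}{\Gamma(\alpha)}\left(\frac{\Gamma(\alpha^2)}{g^{\alpha^2}}\right)^{1/g},
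\qquad
\varPsi=c\kappa^q\bigl(a^q+b^qe^{-q\tau}\bigr),
\qquad
\varPhi=c\kappa^qb^q\,\frac{1-e^{-q\tau}}{q},
\]
and
\[
C_1(t)=\left(\frac{cq+(c\varPsi+q\varPhi+\varPsi\varPhi)\,e^{(q+\varPsi)t}}{q+\varPsi}\right)^{1/q}.
\]
Then $\|\omega\|_C<\xi$ implies $\|y(t)\|<\xi e^{-\rho t}C_1(t)$ on $J$. In particular, if $C_1(t)\le\varepsilon/\xi$ on $J$, then \eqref{system} is finite time stable with respect to $\{\xi,\varepsilon,J\}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem}, it suffices to show that $w=C_1$ is a barrier. The function
\[
p(r)=\left(\frac{e^{-r}k(r)}{\kappa}\right)^{g}
=\frac{g^{\alpha^2}}{\Gamma(\alpha^2)}\,r^{\alpha^2-1}e^{-gr}
\]
is a gamma density, so its integral over $(0,\infty)$ is $1$. For $x\ge0$, apply \eqref{young} to the products $x=3^{-1/g}\cdot3^{1/g}x$ and $k(r)x=(p(r)/3)^{1/g}\cdot3^{1/g}\kappa e^{r}x$. Since $3^{q/g}=c$, we get
\begin{equation}
\label{pointwise}
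x\le\frac{1}{3g}+\frac{c\,x^q}{q},
\qquad
k(r)\,x\le\frac{p(r)}{3g}+\frac{c\kappa^qe^{qr}x^q}{q}.
\end{equation}
Use these on the three terms of $Sw(t)/w(t)$, with $r=t-s$ and with $x$ equal to $1/w(t)$, $a\,w(s)/w(t)$ and $b\,w(s-\tau)/w(t)$. In each case the first summand contributes at most $1/(3g)$, so
\begin{equation}
\label{ratio}
\frac{Sw(t)}{w(t)}\le\frac1g+\frac{c+e^{qt}R(t)}{q\,w(t)^q},
\qquad
R(t)=c\kappa^q\int_0^te^{-qs}\bigl[a^qw(s)^q+b^qw(s-\tau)^q\bigr]\,\mathrm{d}s.
\end{equation}
Extend the integral of the delayed term to $[0,t+\tau]$. The part over $[0,\tau)$, where $w(s-\tau)=1$, contributes exactly $\varPhi$. Shifting the other part by $\tau$ gives
\begin{equation}
\label{R}
R(t)\le\varPhi+\varPsi\int_0^te^{-qs}w(s)^q\,\mathrm{d}s
=e^{-qt}\bigl(w(t)^q-c\bigr).
\end{equation}
The equality follows by differentiation, because $w(0)^q=c+\varPhi$ and $(w^q)'=(q+\varPsi)w^q-cq$. By \eqref{ratio} and \eqref{R}, $Sw(t)/w(t)\le1/g+1/q=1$.
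\end{proof}

\begin{remark}
The exponents $g$ and $q$, the exponential weight and the separation of the initial interval are built into the constants of the theorem, and we take them from \cite{ZT}. Young's inequality is, of course, the pointwise fact behind H\"older's. It suffices here because the value $w(t)$ is known in advance and we can divide by it. Thus no sum of integrals has to be raised to a power, and no integral inequality has to be solved.
\end{remark}

\subsection{Time delay independent criterion}

The next result contains Theorem~2 of \cite{ZT}. It also shows that the first factor in that criterion can be replaced by $e^{-\rho t}$.

\begin{theorem}
\label{th:b}
Assume (H1) and (H2), and let $\ell=\lambda_A+\lambda_B+2L_f$. Then $\|\omega\|_C<\xi$ implies $\|y(t)\|<\xi e^{-\rho t}E_\alpha(\ell t^\alpha)$ on $J$. In particular, if
\[
C_2(t):=\left(1+\frac{\ell t^\alpha}{\Gamma(\alpha+1)}\right)E_\alpha(\ell t^\alpha)\le\frac{\varepsilon}{\xi}
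\qquad\text{on } J,
\]
then \eqref{system} is finite time stable with respect to $\{\xi,\varepsilon,J\}$.
\end{theorem}

\begin{proof}
The function $w(t)=E_\alpha(\ell t^\alpha)$, extended by $1$, is nondecreasing, and $\ell=a+b$. Integrating its nonnegative series term by term with \eqref{beta}, we obtain
\[
Sw(t)\le1+\ell I^\alpha w(t)
=1+\sum_{j\ge0}\frac{(\ell t^\alpha)^{j+1}}{\Gamma((j+1)\alpha+1)}=w(t).
\]
So $w$ is a barrier, and Lemma~\ref{lem} applies.
\end{proof}

Taking $L_f=0$ gives the homogeneous case of both criteria.

\begin{corollary}
If $f=0$ and (H1) holds, then Theorems~\ref{th:a} and~\ref{th:b} hold with $a=\lambda_A$, $b=\lambda_B$ and $\ell=\lambda_A+\lambda_B$.
\end{corollary}

\section{Illustrative Examples}
\label{sec:4}

We first measure what the sharper estimate gains on a system from \cite{ZT}.

\begin{example}
As in Example~2 of \cite{ZT}, take $\alpha=\rho=0.5$, $\tau=0.2$,
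\[
A=\begin{pmatrix}0&0.2\\-0.15&0\end{pmatrix},\qquad
B=\begin{pmatrix}-0.1&0\\0&-0.09\end{pmatrix},\qquad
f(t,u,v)=0.03\,(u+\sin v),
\]
where the sine acts on each component. In both the Euclidean and the maximum norm we may take $\lambda_A=0.2$, $\lambda_B=0.1$ and $L_f=0.03$, so that $\ell=0.36$. The classical formula $E_{1/2}(x)=e^{x^2}(1+\operatorname{erf}x)$ gives $E_{1/2}(x)\le\exp(x^2+2x/\sqrt{\pi})$ for $x\ge0$. Hence, for all $t\ge0$,
\[
e^{-t/2}E_{1/2}\bigl(0.36\sqrt t\bigr)
\le\exp\bigl(0.41\sqrt t-0.37\,t\bigr)
\le\exp\left(\frac{0.41^2}{4\cdot0.37}\right)<1.15.
\]
By Theorem~\ref{th:b}, the system is finite time stable with respect to $\{0.02,\,0.023,\,[0,T]\}$ for every $T>0$. The triple certified in \cite{ZT} is $\{0.02,\,0.2,\,[0,4]\}$.
\end{example}

The second example explains why (H1) has to be part of the statements.

\begin{example}
\label{ex:norm}
Equip $\mathbb{R}^{N+1}$ with the maximum norm. Let $A$ have first row $(0,N^{-1/2},\dots,N^{-1/2})$ and all other rows zero, so that its largest singular value is $1$. Take $B=0$, $f=0$, $T=1$ and $\omega\equiv(1,\dots,1)$, and fix $\alpha$, $\rho$, $\tau$ and $L_f$. By \eqref{mild}, $y_j(t)=e^{-\rho t}$ on $J$ for $j\ge2$, and
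\[
y_1(1)=e^{-\rho}\left(1+\sqrt N\int_0^1k(1-s)e^{-\rho s}\,\mathrm{d}s\right)
\ge\frac{e^{-2\rho}\sqrt N}{\Gamma(\alpha+1)}.
\]
If $C_1$ and $C_2$ are computed from the singular values, they are increasing functions that do not depend on $N$. Both stability conditions then hold with $\xi=2$ and $\varepsilon=2\max\{C_1(1),C_2(1)\}$. Yet $\|\omega\|_C=1<\xi$, while $\|y(1)\|>\varepsilon$ for large $N$.
\end{example}

\section{Conclusion}
\label{sec:5}

Under (H1) and (H2), the two criteria of \cite{ZT} come from two explicit functions that satisfy the same scalar inequality \eqref{barrier}. A first crossing argument turns each of them into a bound on the trajectories, and it keeps the factor $e^{-\rho t}$ that the original proofs discard. Any other barrier gives a further criterion through Lemma~\ref{lem}, so sharper tests can be sought by working with \eqref{barrier} alone.

\end{document}
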